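# MINIMUM RESIDUAL METHODS FOR AUGMENTED SYSTEMS WITH ARBITRARY STARTING VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Consider a real symmetric augmented system with zero (2,2) block, and a block diagonal preconditioner whose leading block is exact up to a scaling parameter $\eta$. Fischer, Ramage, Silvester and Wathen proved that, for a special starting vector, MINRES with the positive definite preconditioner and full GMRES with its indefinite counterpart have equal residual norms. We compare the two methods, in exact arithmetic, for all real starting vectors. Let $\sigma_1$ be the smallest non-zero singular value of the preconditioned off-diagonal block and let $\tau=\eta/(2\sigma_1)$. The MINRES residual norm is bounded by a fixed multiple of the GMRES residual norm, at every step and for every starting vector, if and only if $\tau<1$. The least such multiple is exactly $(1+\tau^2)/(1-\tau^2)$ for $1/2\le\tau<1$. It is at most $5/3$ for $\tau<1/2$, and is $1+2\tau+o(\tau)$ as $\tau\to0$. No reverse bound holds. For two Gaussian models of the initial data and any $\tau$, however, the two norms at step $k$ agree to within a matrix-independent factor $O(k^{3/2}\delta^{-5/2})$ with probability at least $1-\delta$.

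*AMS subject classification:* 65F10, 65F08.

*Key words:* Augmented systems, block diagonal preconditioners, MINRES, GMRES, starting vectors.

## 1 Introduction.

Least squares problems, constrained minimisation and mixed finite element methods all lead to linear systems with a coefficient matrix of the form

$$\begin{bmatrix}H&\mathcal B^T\\ \mathcal B&0\end{bmatrix}. \tag{1.1}$$

Here $H$ is $n\times n$ and symmetric positive definite, and $\mathcal B$ is $m\times n$ with $n>m$ and rank $\ell\ge1$. We assume throughout that the system is consistent, that all data are real and that arithmetic is exact.

If systems with $H$ are easy to solve, it is natural to precondition with $\operatorname{diag}(\eta^{-1}H,\pm\eta M)$, where $\eta>0$ and $M$ is symmetric positive definite. Writing $H=LL^T$, $M=RR^T$ and $B=R^{-1}\mathcal BL^{-T}$, we obtain the two equivalent systems

$$A_\eta^\pm\mathbf x=\begin{bmatrix}\mathbf d_1\\ \pm\mathbf d_2\end{bmatrix},\qquad A_\eta^\pm=\begin{bmatrix}\eta I&B^T\\ \pm B&0\end{bmatrix},\qquad \mathbf d_2\in\operatorname{range}(B). \tag{1.2}$$

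MINRES [13] applies to $A_\eta^+$, while for $A_\eta^-$ we use the more expensive full GMRES method [15]. A common starting vector $\mathbf x_0$ gives initial residuals $\mathbf r_0^\pm=(\mathbf f,\pm\mathbf g)$, and every $\mathbf f\in\mathbf R^n$ and $\mathbf g\in\operatorname{range}(B)$ can occur. With $\Pi_k$ denoting the real polynomials of degree at most $k$, the later residuals satisfy

$$\|\mathbf r_k^\pm\|=\min\{\|p(A_\eta^\pm)\mathbf r_0^\pm\|:\ p\in\Pi_k,\ p(0)=1\} \tag{1.3}$$

in the Euclidean norm. Can the indefinite preconditioner repay its extra cost?

Fischer, Ramage, Silvester and Wathen [6, Theorem 3.4] proved that $\|\mathbf r_k^+\|=\|\mathbf r_k^-\|$ for all $k$ when $\mathbf d_2=\mathbf 0$ and $\mathbf x_0=(\mathbf d_1/\eta,\mathbf 0)$, so that $\mathbf f=\mathbf 0$. They remarked that equality also holds for $\mathbf x_0=\mathbf 0$, where $\mathbf g=\mathbf 0$. For a random starting vector they observed nearly coincident convergence curves. They concluded that the indefinite preconditioner offers no advantage.

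Later work has taken several directions. Benzi and Simoncini [1] and Liesen and Parlett [9] gave conditions under which more general sign-changed matrices have real spectra and admit conjugate gradient iterations. Southworth, Sivas and Rhebergen [16] related the convergence of several block preconditioned iterations to that of a Schur complement problem, and observed numerically that the two signs behave alike. For quasi-definite systems, Orban and Arioli [12] treat right-hand sides with one zero block. General right-hand sides are handled by TriCG and TriMR [5, 10], which use different search spaces. We know of no earlier result that bounds one of the norms (1.3) by the other at the same step for a general starting vector.

Let $\sigma_1\le\dots\le\sigma_\ell$ be the non-zero singular values of $B$, and put

$$\tau_i=\frac{\eta}{2\sigma_i},\qquad \tau=\tau_1,\qquad \kappa(t)=\frac{1+t^2}{1-t^2}.$$

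Our main result, Theorem 3.2, shows that a bound $\|\mathbf r_k^+\|\le C\|\mathbf r_k^-\|$ holds for all $k$ and all starting vectors precisely when $\tau<1$. For $1/2\le\tau<1$ the best constant is $\kappa(\tau)$, whatever the dimension and the other singular values. For smaller $\tau$ we give bounds that are sharp to first order as $\tau\to0$. By [6, Lemma 2.2], the condition $\tau<1$ says that $A_\eta^-$ has no real eigenvalues apart from $0$ and $\eta$.

Section 2 reduces both methods to $2\times2$ blocks, and Section 3 proves the main result. Section 4 treats Gaussian initial data with no restriction on $\tau$. Section 5 returns to the link with the normal equations found in [6].

## 2 Matrix properties.

We use the standard reduction of an augmented matrix by the singular value decomposition (cf. [3]), together with polynomials in $\lambda(\lambda-\eta)$ as in [6]. Choose orthonormal singular vectors with $B\mathbf v_i=\sigma_i\mathbf q_i$ and $B^T\mathbf q_i=\sigma_i\mathbf v_i$, and write

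$$\mathbf f=\mathbf f_0+\sum_{i=1}^\ell f_i\mathbf v_i,\qquad B\mathbf f_0=\mathbf 0,\qquad \mathbf g=\sum_{i=1}^\ell g_i\mathbf q_i .$$

Since $n>m$, the vector $\mathbf f_0$ can have any length. Define

$$\mathbf z_i=\begin{bmatrix}f_i\\ g_i\end{bmatrix},\qquad \mathbf c_i^\pm=\begin{bmatrix}\pm g_i\\ f_i-2\tau_ig_i\end{bmatrix},\qquad D_i^\pm=\det[\mathbf z_i,\mathbf c_i^\pm]=f_i^2-2\tau_if_ig_i\mp g_i^2 .$$

Let $\mathcal P_k$ be the $(k+1)$-dimensional space of pairs $P=(a,b)$ with $a\in\Pi_{\lfloor k/2\rfloor}$ and $b\in\Pi_{\lfloor (k-1)/2\rfloor}$, where $\Pi_{-1}=\{0\}$. For such a pair put

$$u=a+\eta b,\qquad a_i=a(\sigma_i^2),\qquad e_i=\sigma_ib(\sigma_i^2),\qquad u_i=u(\sigma_i^2)=a_i+2\tau_ie_i,$$

and define the quadratic forms

$$Q^\pm(P)=u(0)^2\|\mathbf f_0\|^2+\sum_{i=1}^\ell\|\mathbf w_i^\pm\|^2,\qquad \mathbf w_i^\pm=u_i\mathbf z_i+e_i\mathbf c_i^\pm=\begin{bmatrix}u_if_i\pm e_ig_i\\ a_ig_i+e_if_i\end{bmatrix}. \tag{2.1}$$

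LEMMA 2.1. *For every starting vector,*
$$\|\mathbf r_k^\pm\|^2=\min\{Q^\pm(P):\ P\in\mathcal P_k,\ a(0)=1\}.$$

PROOF. For either sign, comparison of degrees shows that

$$p(\lambda)=a(\pm\lambda(\lambda-\eta))+\lambda\, b(\pm\lambda(\lambda-\eta))$$

defines a bijection from $\mathcal P_k$ to $\Pi_k$, with $p(0)=a(0)$. We have $A_\eta^\pm(A_\eta^\pm-\eta I)=\pm N$, where $N=\operatorname{diag}(B^TB,BB^T)$. Hence $p(A_\eta^\pm)=a(N)+b(N)A_\eta^\pm$. This matrix multiplies $(\mathbf f_0,\mathbf 0)$ by $u(0)$.

The plane with orthonormal basis $(\mathbf v_i,\mathbf 0)$, $(\mathbf 0,\pm\mathbf q_i)$ is invariant under $A_\eta^\pm$. In this basis the component of $\mathbf r_0^\pm$ has coordinates $\mathbf z_i$, and the action of $A_\eta^\pm$ is

$$\begin{bmatrix}\eta&\pm\sigma_i\\ \sigma_i&0\end{bmatrix}\mathbf z_i=\eta\mathbf z_i+\sigma_i\mathbf c_i^\pm . \tag{2.2}$$

The corresponding component of $p(A_\eta^\pm)\mathbf r_0^\pm$ therefore has coordinates $\mathbf w_i^\pm$. All these components are mutually orthogonal. □

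It follows from (2.1) that

$$Q^+(P)-Q^-(P)=4\sum_i u_ie_if_ig_i=4\,\mathbf g^T(ub)(BB^T)B\mathbf f .$$

Thus $\|\mathbf r_k^+\|=\|\mathbf r_k^-\|$ whenever $\mathbf g^T(BB^T)^jB\mathbf f=0$ for $0\le j<k$. This includes both equality cases of [6].

The next formula will supply our examples.

LEMMA 2.2. *Suppose that $\mathbf f_0\ne\mathbf 0$, that $\sigma_1,\dots,\sigma_j$ are distinct, that $D_i^\pm\neq0$ for $i\le j$, and that $\mathbf z_i=\mathbf 0$ for $i>j$. Then*

$$\frac1{\|\mathbf r_{2j}^\pm\|^2}=\frac1{\|\mathbf f_0\|^2}+\sum_{i=1}^j\frac{4\tau_i^2L_i^2\|\mathbf z_i\|^2}{(D_i^\pm)^2},\qquad L_i=\prod_{l\le j,\ l\ne i}\frac{\sigma_l^2}{\sigma_l^2-\sigma_i^2}.$$

PROOF. By interpolation, $u(0),u_1,\dots,u_j,e_1,\dots,e_j$ are coordinates on $\mathcal P_{2j}$. Lagrange's formula for $b(0)$ turns the constraint $a(0)=1$ into

$$u(0)-\sum_{i}2\tau_iL_ie_i=1.$$

The $u_i$ are unconstrained, and the minimum of $\|\mathbf w_i^\pm\|^2$ over $u_i$ is $e_i^2(D_i^\pm)^2/\|\mathbf z_i\|^2$. What remains is to minimise a weighted sum of squares under one linear constraint, and the Cauchy–Schwarz inequality gives the stated value. □

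The main theorem rests on four inequalities for a single block. We drop the index $i$ and write $t$ for $\tau_i$.

LEMMA 2.3. *Let $0<t<1$, let $a,e,f,g$ be real, and put*
$$\mathbf z=(f,g)^T,\qquad \mathbf c^\pm=(\pm g,f-2tg)^T,\qquad \mathbf w=(a+2te)\mathbf z+e\mathbf c^-.$$
*Then*

(i) $|a|\,\|\mathbf z\|\le\kappa(t)\|\mathbf w\|$;

(ii) $|e|\,\|\mathbf c^+\|\le\kappa(t)\|\mathbf w\|$;

(iii) $|e|\,\|\mathbf z\|\le\|\mathbf w\|/(1-t)$;

(iv) $2ae\,\mathbf z^T\mathbf c^+\le\big(\max\{4/3,\ 2t/(1-t^2)\}\big)^2\,\|\mathbf w\|^2$.

PROOF. We may assume $\mathbf z\ne\mathbf 0$. The number $D=f^2-2tfg+g^2$ is at least each of $(1-t)\|\mathbf z\|^2$, $(1-t^2)f^2$ and $(1-t^2)g^2$.

Put $\mathbf y=2t\mathbf z+\mathbf c^-=(2tf-g,f)^T$. Then $\mathbf w=a\mathbf z+e\mathbf y$ and $\det[\mathbf z,\mathbf y]=\det[\mathbf z,\mathbf c^-]=D$. Hence $aD=\det[\mathbf w,\mathbf y]$ and $eD=\det[\mathbf z,\mathbf w]$, so that

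$$|a|D\le\|\mathbf y\|\,\|\mathbf w\|,\qquad |e|D\le\|\mathbf z\|\,\|\mathbf w\|. \tag{2.3}$$

The second inequality gives (iii). Since $\mathbf z^T\mathbf y=2tf^2$ and $\mathbf z^T\mathbf c^-=-2tg^2$, we have

$$\|\mathbf z\|^2\|\mathbf y\|^2=D^2+4t^2f^4,\qquad \|\mathbf z\|^2\|\mathbf c^-\|^2=D^2+4t^2g^4 .$$

Both are at most $D^2\big(1+4t^2/(1-t^2)^2\big)=\kappa(t)^2D^2$. Together with (2.3) and $\|\mathbf c^+\|=\|\mathbf c^-\|$, this gives (i) and (ii).

For (iv), put $\phi=f-tg$, so that $D=\phi^2+(1-t^2)g^2$ and $\mathbf z^T\mathbf c^+=2g\phi$. The entries of $\mathbf w$ satisfy $w_2=ag+ef$ and $fw_2-gw_1=eD$. Therefore

$$2ae\,\mathbf z^T\mathbf c^+=4(ag)(e\phi)\le(ag+e\phi)^2=(w_2-teg)^2=(\mathbf s^T\mathbf w)^2,$$

where, with $\theta=(1-t^2)g^2/D\in[0,1]$,

$$\mathbf s=\begin{bmatrix}tg^2/D\\ 1-tfg/D\end{bmatrix}=(1-\theta)\begin{bmatrix}0\\1\end{bmatrix}+\frac{\theta}{1-t^2}\begin{bmatrix}t\\1-2t^2\end{bmatrix}-\frac{tg\phi}{D}\begin{bmatrix}0\\1\end{bmatrix}.$$

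As $2\sqrt{1-t^2}\,|g\phi|\le D$, it follows that

$$\|\mathbf s\|\le\max\left\{1,\frac{\sqrt{1-3t^2+4t^4}}{1-t^2}\right\}+\frac{t}{2\sqrt{1-t^2}} .$$

If $t\le1/2$, the maximum equals $1$ because $3t^4\le t^2$, and the last term is at most $1/(2\sqrt3)<1/3$.

If $t\ge1/2$, then $1-t^2\le 3t/2$. Also $1-3t^2+4t^4-9t^2/4\le 0$, since this expression is convex in $t^2$ and negative at $t^2=1/4$ and $t^2=1$. The maximum is thus at most $3t/(2(1-t^2))$, and the last term is at most $t/(2(1-t^2))$. This proves (iv). □

## 3 Convergence for arbitrary starting vectors.

We first show what cannot hold.

THEOREM 3.1. *Let $j\ge1$.*

(i) *If $B$ has at least $j$ distinct singular values in $(0,\eta/2]$, then some starting vector gives $\mathbf r_j^-=\mathbf 0$ and $\mathbf r_{2j-1}^+\ne\mathbf 0$.*

(ii) *If $B$ has at least $j$ distinct non-zero singular values, then for any $\eta>0$ some starting vector gives $\mathbf r_j^+=\mathbf 0$ and $\mathbf r_{2j-1}^-\ne\mathbf 0$.*

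PROOF. Choose one index $i$ for each of $j$ such singular values. Let $\mathbf f_0$ and all other $\mathbf z_i$ vanish. For (i) take $\mathbf z_i=(\tau_i+\sqrt{\tau_i^2-1},1)^T$, so that $D_i^-=0$ and $D_i^+=-2$. For (ii) take $\mathbf z_i=(\tau_i+\sqrt{\tau_i^2+1},1)^T$, so that $D_i^+=0$ and $D_i^-=2$.

For the sign with $D_i=0$, equation (2.2) shows that the initial residual is a sum of $j$ eigenvectors with non-zero real eigenvalues. The method therefore terminates within $j$ steps.

For the other sign, $Q(P)=0$ forces $u_i=e_i=0$, and hence $a_i=0$, at each chosen index. As $a(0)=1$, this requires $\deg a\ge j$, that is, $k\ge2j$. □

Let $C^*=C^*(B,\eta)$ be the least constant such that

$$\|\mathbf r_k^+\|\le C^*\|\mathbf r_k^-\|\qquad\text{for all }k\ge0\text{ and all real }\mathbf x_0,$$

with $C^*=\infty$ if there is none. We can now state the main result.

THEOREM 3.2. *Let $B\ne0$ be a real $m\times n$ matrix with $n>m$, let $\eta>0$, and put $\tau=\eta/(2\sigma_1)$.*

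(i) *If $\tau\ge1$, then $C^*=\infty$.*

(ii) *If $1/2\le\tau<1$, then*
$$C^*=\frac{1+\tau^2}{1-\tau^2}=\frac{4\sigma_1^2+\eta^2}{4\sigma_1^2-\eta^2}.$$

(iii) *If $\tau<1/2$, then*
$$\frac{1+\tau^2}{1-\tau^2}\le C^*\le\min\left\{\frac53,\ \frac{1+\tau}{1-\tau}\right\}.$$
*Moreover, $C^*=1+2\tau+o(\tau)$ as $\tau\to0$, uniformly in $B$.*

PROOF. Part (i) is Theorem 3.1(i) with $j=1$. From now on let $\tau<1$.

*Upper bounds.* We prove $C^*\le C$ for each of the two constants

$$\text{(A)}\quad C=\frac{1+\tau}{1-\tau},\qquad\qquad \text{(B)}\quad C=\kappa(\tau_*),\quad\tau_*=\max\{\tau,1/2\}.$$

In both cases $C>1$ and $C\ge\kappa(\tau_i)$ for all $i$.

Let $P=(a,b)\in\mathcal P_k$ be optimal for GMRES, and put $u_0=u(0)$, so that $a(0)=1$ and $-\eta b(0)=1-u_0$. For real $\alpha,\beta,\gamma$, define a trial pair $\hat P\in\mathcal P_k$ for MINRES by

$$\hat a=\beta a-(\alpha+\gamma)\eta b,\qquad \hat b=\alpha b .$$

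Then $\hat u=\beta a-\gamma\eta b$, and

$$\hat a(0)=\beta+(\alpha+\gamma)(1-u_0),\qquad \hat u(0)=\beta+\gamma(1-u_0),$$

$$\hat{\mathbf w}_i^+=\beta a_i\mathbf z_i+\alpha e_i\mathbf c_i^+-2\gamma\tau_ie_i\mathbf z_i .$$

By Lemma 2.1 it suffices to choose $\alpha,\beta,\gamma$ so that

$$\hat a(0)=1,\qquad|\hat u(0)|\le C|u_0|,\qquad\|\hat{\mathbf w}_i^+\|\le C\|\mathbf w_i^-\|\quad(1\le i\le\ell). \tag{3.1}$$

If $u_0\ge1/C$, take $\beta=1$ and $\alpha=\gamma=0$. Then $\hat a(0)=\hat u(0)=1$, and Lemma 2.3(i) gives (3.1).

If $u_0\le0$, take $\alpha=1/(1-u_0)\le1$ and $\beta=\gamma=0$. Then $\hat a(0)=1$ and $\hat u(0)=0$, and Lemma 2.3(ii) gives (3.1).

In the remaining case $0<u_0<1/C$, put

$$\alpha=\frac{1-Cu_0}{1-u_0}\in(0,1).$$

For constant (A), take $\beta=0$ and $\gamma=Cu_0/(1-u_0)$. Then $\hat a(0)=1$ and $\hat u(0)=Cu_0$. Since $2\tau_i/(1-\tau_i)\le C-1$, parts (ii) and (iii) of Lemma 2.3 give

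$$\|\hat{\mathbf w}_i^+\|\le\big(\alpha C+\gamma(C-1)\big)\|\mathbf w_i^-\|=C\|\mathbf w_i^-\| .$$

For constant (B), take $\beta=Cu_0\in(0,1)$ and $\gamma=0$. Again $\hat a(0)=1$ and $\hat u(0)=Cu_0$. The constant in Lemma 2.3(iv) is at most $4\tau_*^2/(1-\tau_*^2)^2=C^2-1$. Expanding the square and using parts (i), (ii) and (iv), we obtain

$$\|\hat{\mathbf w}_i^+\|^2\le\big[C^2(\alpha^2+\beta^2)+(C^2-1)\alpha\beta\big]\,\|\mathbf w_i^-\|^2 .$$

Put $x=\alpha\beta\in(0,1)$. The definitions give $\alpha+\beta=1+x/C$, so the bracket equals

$$(C+x)^2-2C^2x+(C^2-1)x=C^2+x\big(x-(C-1)^2\big).$$

Now $C\ge5/3$, so that $2\sqrt x\le\alpha+\beta\le1+3x/5$. The convex function $1-2s+3s^2/5$ is negative at $s=2/3$ and at $s=1$, and therefore $\sqrt x<2/3\le C-1$. The bracket is thus at most $C^2$, which completes the proof of (3.1).

*Lower bounds.* Take $\mathbf z_1=(\tau,1)^T$, $\mathbf z_i=\mathbf 0$ for $i>1$, and $\mathbf f_0\ne\mathbf 0$. Then $D_1^+=-(1+\tau^2)$ and $D_1^-=1-\tau^2$. Lemma 2.2 with $j=1$ gives

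$$\lim_{\|\mathbf f_0\|\to\infty}\frac{\|\mathbf r_2^+\|}{\|\mathbf r_2^-\|}=\frac{|D_1^+|}{D_1^-}=\kappa(\tau).$$

Hence $C^*\ge\kappa(\tau)$. This proves (ii) and the inequalities in (iii).

For the asymptotic statement, fix $y>1$. Take $k=1$, $\mathbf z_1=(1,-1)^T/\sqrt2$, $\mathbf z_i=\mathbf 0$ for $i>1$, and $\|\mathbf f_0\|^2=y/(2\tau)$. With $a=1$ and $e=e_1$,

$$Q^\pm-\frac y{2\tau}=2ye+2\tau ye^2+\tfrac12(1+2\tau e\mp e)^2+\tfrac12(1-e)^2 .$$

As $\tau\to0$, the minimum over $e$ tends to $1-(y-1)^2$ for the plus sign and to $1-y^2$ for the minus sign. Consequently

$$\|\mathbf r_1^+\|/\|\mathbf r_1^-\|=1+(2-1/y)\tau+o(\tau),$$

and this ratio depends only on $y$ and $\tau$. Since $y$ is arbitrary and constant (A) is $1+2\tau+O(\tau^2)$, the proof is complete. □

As an example, suppose that $\mathcal B$ has full rank, that $\eta=1$, and that $\mathcal BH^{-1}\mathcal B^T-M$ is positive semi-definite. Then $\sigma_1\ge1$, so indefinite preconditioning never gains more than a factor $5/3$ in the residual norm. For the ideal choice $M=\mathcal BH^{-1}\mathcal B^T$ of [11], this factor is best possible.

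## 4 Random starting vectors.

The vectors in Theorem 3.1 are exceptional. We now obtain comparisons in both directions, for every $\tau$, under either of the following hypotheses.

(R1) The block $\mathbf d_1$ is arbitrary, $\mathbf d_2=\mathbf 0$, and $\mathbf x_0$ has independent $N(0,\omega^2)$ entries for some $\omega>0$.

(R2) The residual $\mathbf r_0^+$ is a standard Gaussian vector in $\mathbf R^n\times\operatorname{range}(B)$.

Hypothesis (R1) is a Gaussian version of the experiment reported in [6]. Hypothesis (R2) describes a random right-hand side with $\mathbf x_0=\mathbf 0$.

Let $f_{\ell+1},\dots,f_n$ be the coordinates of $\mathbf f_0$ in an orthonormal basis of the nullspace of $B$. Then $Q^\pm=\sum_{i=1}^nQ_i^\pm$, where $Q_i^\pm=\|\mathbf w_i^\pm\|^2$ for $i\le\ell$ and $Q_i^\pm=u(0)^2f_i^2$ for $i>\ell$. Define the deterministic forms

$$Y_i=u_i^2\,\mathbb E\|\mathbf z_i\|^2+e_i^2\,\mathbb E\|\mathbf c_i^\pm\|^2\quad(i\le\ell),\qquad Y_i=u(0)^2\,\mathbb Ef_i^2\quad(i>\ell).$$

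They do not depend on the sign, and $\mathbb EQ_i^\pm\le2Y_i$.

We use the following case of the inequality of Brudnyi and Ganzburg [4]. If $\psi$ is a real polynomial of degree at most two on $\mathbf R^2$, $\Omega$ is a disc, and $S\subset\Omega$ is measurable with area $|S|>0$, then

$$\max_\Omega|\psi|\le(8|\Omega|/|S|)^2\sup_S|\psi|. \tag{4.1}$$

LEMMA 4.1. *There is an absolute constant $c_0$ such that, under (R1) or (R2) and for either sign, $Q_i^\pm\ge\xi_iY_i$ on $\mathcal P_k$, where $\xi_i\ge0$ is a random variable with $\Pr(\xi_i\le s)\le c_0s^{1/4}$ for all $s>0$.*

PROOF. First let $i\le\ell$. Drop the index, and write $t=\tau_i$, $\alpha^2=\mathbb E\|\mathbf z\|^2$ and $\beta^2=\mathbb E\|\mathbf c^\pm\|^2$. Under (R2),

$$\alpha^2=2,\qquad\beta^2=2+4t^2,\qquad\mathbb E(D^\pm)^2=6\mp2+4t^2 .$$

Under (R1), after division by $\omega\sigma_i$, the variables $g$ and $h=f-2tg$ are independent with laws $N(0,1)$ and $N(\mu,1)$ for some $\mu$. Since $D^\pm=h^2\mp g^2+2tgh$,

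$$\alpha^2=\mu^2+2+4t^2,\qquad\beta^2=\mu^2+2,\qquad\mathbb E(D^\pm)^2\ge(\mu^2+2)^2+4t^2(\mu^2+1).$$

In both cases $\mathbb E(D^\pm)^2\ge\alpha^2\beta^2/2$.

Let $\xi$ be the square of the smallest singular value of $G=[\mathbf z/\alpha,\mathbf c^\pm/\beta]$, so that $Q_i^\pm\ge\xi Y_i$. Each column of $G$ is an affine function of a standard Gaussian vector $\mathbf y\in\mathbf R^2$ and has mean square norm one. Hence $\|G\|_F^2\le2(1+\|\mathbf y\|^2)$. With $\psi=\det G$, a polynomial of degree at most two, we have

$$\xi\ge\frac{\psi(\mathbf y)^2}{2(1+\|\mathbf y\|^2)},\qquad\mathbb E\psi^2\ge\tfrac12 . \tag{4.2}$$

For $i>\ell$, the same relations hold with $\psi=f_i/(\mathbb Ef_i^2)^{1/2}$ and $\xi=\psi^2$.

Let $\Omega_j$ be the disc of radius $j$ about the origin. By equivalence of norms on quadratic polynomials, $\max_{\Omega_1}|\psi|\ge c_1$ for an absolute constant $c_1>0$. If $\mathbf y\in\Omega_j$, $j\ge1$, and $\xi\le s$, then (4.2) gives $|\psi(\mathbf y)|\le2j\sqrt s$. By (4.1), the set of such $\mathbf y$ has area at most $8\pi j^2(2j\sqrt s/c_1)^{1/2}$. Outside $\Omega_{j-1}$ the Gaussian density is at most $e^{-(j-1)^2/2}$. Summing over $j\ge1$ proves the lemma. □

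The next proof is in the spirit of the small-ball method of Koltchinskii and Mendelson [8].

THEOREM 4.2. *There is an absolute constant $c$ with the following property. Under (R1) or (R2), for any $B$ and $\eta$, each fixed $k\ge1$ and each $\delta\in(0,1)$, the two inequalities*

$$\|\mathbf r_k^\pm\|\le c\,k^{3/2}\delta^{-5/2}\,\|\mathbf r_k^\mp\|$$

*both hold with probability at least $1-\delta$.*

PROOF. Put $Y=\sum_iY_i$. Let $P_*$ minimise $Y$ on $\mathcal P_k$ subject to $a(0)=1$, and let $\rho^2=Y(P_*)$. Then $\mathbb E\|\mathbf r_k^\pm\|^2\le2\rho^2$. If $\rho=0$, both residuals vanish almost surely, so assume $\rho>0$ and fix a sign. By Markov's inequality,

$$\|\mathbf r_k^\pm\|^2\le2\rho^2/\delta \tag{4.3}$$

except with probability at most $\delta$.

Factor out the nullspace of $Y$, and let $\lambda_i$ be the trace of $Y_i$ in a $Y$-orthonormal basis. Then $Y_i\le\lambda_iY$ and $\sum_i\lambda_i\le k+1$. Define $\varepsilon$ by $c_0\varepsilon^{1/4}=\delta/(2k+2)$. By Lemma 4.1, the sum of those $\lambda_i$ for which $\xi_i\le\varepsilon$ has mean at most $\delta/2$. It is therefore at most $1/2$, except with probability at most $\delta$. In that event $Q^\pm\ge\sum_i\xi_iY_i\ge\varepsilon Y/2$, and so

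$$\sum_i(\xi_i+\varepsilon)Y_i\le3Q^\pm .$$

For every $P$ with $a(0)=1$, the minimality of $P_*$ gives $\sum_iY_i(P_*,P)=\rho^2$, where $Y_i(\cdot,\cdot)$ is the associated bilinear form. The Cauchy–Schwarz inequality now yields

$$\rho^4\le3Z\,Q^\pm(P),\qquad Z=\sum_i\frac{Y_i(P_*)}{\xi_i+\varepsilon}.$$

Furthermore,

$$\mathbb E\frac1{\xi_i+\varepsilon}=\int_0^\infty\frac{\Pr(\xi_i\le s)}{(s+\varepsilon)^2}\,ds\le2c_0\varepsilon^{-3/4}.$$

Thus $Z\le2c_0\varepsilon^{-3/4}\rho^2/\delta$, except with probability at most $\delta$. Outside these last two exceptional events, Lemma 2.1 gives

$$\|\mathbf r_k^\pm\|^2\ge\frac{\delta\varepsilon^{3/4}\rho^2}{6c_0}=\frac{\delta^4\rho^2}{48c_0^4(k+1)^3}. \tag{4.4}$$

So (4.3) and (4.4) hold for both signs with probability at least $1-6\delta$. Since $\rho$ does not depend on the sign, replacing $\delta$ by $\delta/6$ completes the proof. □

Under (R2) the exponent $3/2$ cannot be replaced by any number below $1$.

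PROPOSITION 4.3. *There is a constant $c'>0$ such that, for every sufficiently large $j$, some $B$ and $\eta$ give $\|\mathbf r_{2j}^+\|\ge c'j\|\mathbf r_{2j}^-\|>0$ with probability at least $1/2$ under (R2).*

PROOF. Take $m=\ell=j$, $n=j+1$, $\eta=2$ and $\sigma_i^2=1+\varepsilon x_i$, where $x_i=-\cos((i-1)\pi/(j-1))$. As $\varepsilon\to0$, the numbers $\varepsilon^{j-1}|L_i|$ tend to the moduli of the barycentric weights of the $x_i$. These are equal to within a factor of two [2]. By Lemma 2.2, almost surely

$$\lim_{\varepsilon\to0}\frac{\|\mathbf r_{2j}^+\|^2}{\|\mathbf r_{2j}^-\|^2}\ge\frac{\max_iX_i^-}{4\sum_iX_i^+},$$

where

$$X_i^-=\frac{f_i^2+g_i^2}{(f_i-g_i)^4},\qquad X_i^+=\frac{f_i^2+g_i^2}{(f_i^2-2f_ig_i-g_i^2)^2}.$$

The event $1\le f_i\le2$, $|f_i-g_i|<s^{-1/4}$ shows that $\Pr(X_i^->s)\ge c_2s^{-1/4}$ for $s\ge1$, with an absolute $c_2>0$. For large $j$, independence then gives $\max_iX_i^-\ge(c_2j/3)^4$ with probability at least $1-e^{-3}>7/8$.

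A rotation of $(f_i,g_i)$ gives $X_i^+=(y_1^{-2}+y_2^{-2})/8$ with $y_1,y_2$ standard Gaussian, so $\Pr(X_i^+>s)\le s^{-1/2}$. Hence

$$\Pr\Big(\sum_iX_i^+>s\Big)\le s^{-1}\sum_i\mathbb E\min\{X_i^+,s\}\le2js^{-1/2},$$

which equals $1/8$ at $s=256j^2$. With probability at least $3/4$, the limit above is therefore at least a fixed positive multiple of $j^2$. It remains to take $\varepsilon$ small enough. □

This example concerns the last step before termination. When no single component carries much weight, the two norms are nearly equal. Under (R2) the mean $E_i=\mathbb EQ_i^\pm$ is the same for both signs: it is $u_i^2+a_i^2+2e_i^2$ for $i\le\ell$ and $u(0)^2$ for $i>\ell$. Put $E=\sum_iE_i$, and let $\mu_k$ be the least number such that $E_i\le\mu_kE$ on $\mathcal P_k$ for all $i$.

THEOREM 4.4. *Assume (R2), let $\delta\in(0,1)$, and suppose that $\theta=(12(k+1)\mu_k/\delta)^{1/2}<1$. With probability at least $1-\delta$,*

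$$\|\mathbf r_j^\pm\|^2\le\frac{1+\theta}{1-\theta}\,\|\mathbf r_j^\mp\|^2\qquad\text{for both signs and all }j\le k .$$

PROOF. Factor out the nullspace of $E$, on which every $Q_i^\pm$ vanishes, and represent the forms by matrices in an $E$-orthonormal basis. Each $E_i$ has rank at most two, so $\operatorname{tr}E_i\le2\mu_k$. Also $\sum_i\operatorname{tr}E_i\le k+1$.

For a fixed sign the matrices $Q_i^\pm$ are independent and positive semi-definite, and their traces are sums of squares of centred Gaussian variables. Therefore

$$\mathbb E\|Q^\pm-I\|_F^2\le\sum_i\mathbb E(\operatorname{tr}Q_i^\pm)^2\le3\sum_i(\operatorname{tr}E_i)^2\le6(k+1)\mu_k .$$

By Markov's inequality, $(1-\theta)E\le Q^\pm\le(1+\theta)E$ for both signs with probability at least $1-\delta$. Now apply Lemma 2.1 on $\mathcal P_j\subset\mathcal P_k$. □

For instance, fix $k$ and $\eta$ and let $\ell\to\infty$. Suppose that the singular values stay bounded and that their empirical distribution converges weakly to a measure with infinite support. Then $\ell^{-1}\sum_{i\le\ell}E_i$ tends to a positive definite form while the $E_i$ stay uniformly bounded. So $\mu_k=O(1/\ell)$, and under (R2)

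$$\|\mathbf r_k^+\|/\|\mathbf r_k^-\|=1+O(\ell^{-1/2})\quad\text{in probability.}$$

Concentration of a single Krylov method over a fixed number of steps is a known phenomenon [7, 14]. The point here is that both methods concentrate about the same curve.

## 5 Relation to the normal equations.

For the starting vector of [6], both methods stall at every odd step and reproduce MINRES for the matrix $BB^T$. For GMRES with $\tau<1$, this behaviour persists up to a sharp factor for every starting vector with $\mathbf f_0=\mathbf 0$. Let $\nu_j$ be the $j$th residual norm of MINRES applied to $BB^T$ with initial residual $\sum_i\|\mathbf z_i\|\mathbf q_i$.

COROLLARY 5.1. *Suppose that $\mathbf f\in\operatorname{range}(B^T)$. Then $\|\mathbf r_k^\pm\|\le\nu_{\lfloor k/2\rfloor}$ for every $\eta>0$. If $\tau<1$, then also*

$$\|\mathbf r_k^-\|\ge\frac{1-\tau^2}{1+\tau^2}\,\nu_{\lfloor k/2\rfloor},$$

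*and this constant is best possible for every $B$ and every $\tau\in(0,1)$.*

PROOF. The number $\nu_j^2$ is the minimum of $\sum_ia_i^2\|\mathbf z_i\|^2$ over $a\in\Pi_j$ with $a(0)=1$. Taking $b=0$ in Lemma 2.1 gives the upper bound. Applying Lemma 2.3(i) to the GMRES pair gives the lower bound. For $k=1$, $\mathbf z_1=(1,\tau)^T$ and $\mathbf z_i=\mathbf 0$ for $i>1$, we have $\nu_0=\sqrt{1+\tau^2}$ and

$$\|\mathbf r_1^-\|=\min_e\|(1,\tau)+e(\tau,1)\|=\frac{1-\tau^2}{\sqrt{1+\tau^2}},$$

so equality is attained. □

In particular, when $\mathbf f\in\operatorname{range}(B^T)$ and $\tau<1$, an odd step of GMRES reduces the residual norm by a factor of at most $\kappa(\tau)$.

## 6 Summary.

For the systems (1.2), the conclusion of [6] that indefinite preconditioning brings no gain extends to all real starting vectors, up to a constant factor, exactly when $\eta<2\sigma_1$. The best factor is $(4\sigma_1^2+\eta^2)/(4\sigma_1^2-\eta^2)$ for $\sigma_1\le\eta<2\sigma_1$, and it is at most $5/3$ for smaller $\eta$. For $\eta\ge2\sigma_1$, either method can terminate in at most half as many steps as the other. Under the Gaussian hypotheses (R1) and (R2), the two residual norms are comparable for every $\eta$ with any prescribed probability, up to a factor polynomial in the step number and independent of the matrix.

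We have not determined the exact value of $C^*$ for $\eta<\sigma_1$, where the formula above fails for small $\eta/\sigma_1$. Nor have we determined the best exponent in Theorem 4.2, which lies between $1$ and $3/2$.
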